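# Momentum LMS under Conditional Excitation: Optimal Decay Rates and the Critical Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive filters for streaming data must remain stable when the regressors are dependent and nonstationary. For the Momentum Least Mean Squares (MLMS) algorithm, Jin, Zheng and Guo (2026) proved $L_p$-exponential stability under conditional excitation. Their theorem requires momentum of the order of the step-size, and a step-size that is small relative to the excitation level, the excitation window and the moment order. We remove these restrictions. For every momentum $\beta\in[0,1)$ and every step-size $\mu\le\mu_*=2(1-\beta)^2/(1+\beta)$, we determine the worst-case $L_p$ decay exponent up to absolute constants, jointly in all five parameters. Its leading constant as $\mu\to0$ is found exactly. We also determine, up to absolute constants, how far beyond $\mu_*$ the step-size can be raised before a given moment loses stability. The matching counterexamples are two-dimensional and apply to windows of length at least two. Tracking bounds for arbitrary fixed momentum follow.

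## 1 Introduction

In signal processing, adaptive control and online learning, a model is often fitted to a stream whose distribution changes over time and may depend on earlier decisions. Constant-gain recursive algorithms suit this setting because they use each sample once and gradually forget old data. Their errors are propagated by products of dependent random matrices. The decay rate of these products governs both the recovery from a parameter change and the accumulation of noise.

For the least mean squares (LMS) algorithm, such products are well understood. Guo (1990) introduced a conditional excitation condition that needs neither independence nor stationarity. A general stability and tracking theory followed in Guo (1994) and Guo, Ljung and Wang (1997). For continuous-time gradient flows under deterministic persistent excitation, Chitour, Mason and Prandi (2020) studied the worst possible decay rate. For linear stochastic approximation with independent data, Durmus et al. (2021) showed that the admissible step-size must in general depend on the moment order.

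Less is known once the momentum term of Polyak (1964) is added. Classical analyses assume stationary inputs (e.g., Roy and Shynk, 1990). Yuan, Ying and Sayed (2016) showed that, under slow adaptation, momentum acts as a rescaling of the step-size. Recent work treats drifting strongly convex objectives (Sahu, Hogan and Wells, 2026) and moment contraction of constant-step momentum methods (Wu, 2026; Lee, Zummo and Wu, 2026).

Two deterministic results are close to our problem. Cui and Annaswamy (2022) proved exponential convergence of the normalized heavy-ball recursion under persistent excitation when, in our notation, $\mu\le(1-\beta)^2(1+\beta)/8$. Ugrinovskii, Petersen and Shames (2022) applied the circle criterion to gradients that lie in a strictly positive sector at every step. The number $\mu_*$ is the limit of their step-size bound as the sector tends to $[0,1]$. Neither result covers conditional excitation, under which a sample path can carry no information for arbitrarily long periods.

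Our starting point is the theorem of Jin, Zheng and Guo (2026), who established $L_p$-exponential stability of MLMS under conditional excitation. Zheng, Jin and Guo (2026) developed a related small-step theory for Adam. The hypotheses of the MLMS theorem force $\beta\le1/16$, and its step-size range vanishes as the moment order grows or the excitation weakens. It gives no converse.

The contributions of this paper are the following.

- First, we prove $L_p$-exponential stability, with an explicit exponent, for all $\beta\in[0,1)$, all $\mu<\mu_*$ and all real $p\ge1$. This range does not depend on the data or on $p$. The exponent exceeds that of Jin, Zheng and Guo (2026) wherever their theorem applies.
- Second, we find the optimal exponent up to absolute constants on the whole range $\mu\le\mu_*$. We also locate the critical step-size for each moment order and excitation level.
- Finally, we derive tracking bounds in which the dependence on the momentum is explicit.

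Section 2 states the model and the excitation condition, and Section 3 recalls the algorithm. Section 4 contains the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem formulation

We observe
$$
y_{k+1}=\varphi_k^\top\theta_k+v_{k+1},\qquad k\ge0, \tag{1}
$$
where $\varphi_k\in\mathbb R^m$ is a random regressor and $v_{k+1}$ is noise. The unknown parameter $\theta_k$ has increments $\Delta_{k+1}=\theta_{k+1}-\theta_k$.

### 2.1 Notations and assumptions

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The letters $c,C$ denote positive *absolute* constants, which depend on no parameter of the problem. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. We put $x_+=\max\{x,0\}$. For a fixed $\delta>0$, let
$$
H_k=\frac{\varphi_k\varphi_k^\top}{\delta+\|\varphi_k\|^2}.
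$$

**Assumption 1** (conditional excitation; Guo, 1990). The sequence $\{\varphi_k\}$ is adapted to a filtration $\{\mathcal F_k\}$. For some $\alpha>0$ and some integer $h\ge1$,
$$
\mathbb E\Big[\sum_{k=jh+1}^{(j+1)h}H_k\,\Big|\,\mathcal F_{jh}\Big]\ge\alpha I\quad\text{a.s., for all } j\ge0. \tag{2}
$$

**Remark 1.** This is the assumption of Jin, Zheng and Guo (2026). We write $\rho=\alpha/h$ for the excitation per step. Taking traces in (2) gives $\rho<1/m$. In particular, $\rho<1/2$ whenever $m\ge2$.

## 3 The MLMS Algorithm

Given $\mu>0$, $\beta\in[0,1)$ and $\hat\theta_{-1}=\hat\theta_0$, the estimates are
$$
\hat\theta_{k+1}=\hat\theta_k+\frac{\mu\varphi_k\,(y_{k+1}-\varphi_k^\top\hat\theta_k)}{\delta+\|\varphi_k\|^2}+\beta(\hat\theta_k-\hat\theta_{k-1}). \tag{3}
$$
Let $\tilde\theta_k=\theta_k-\hat\theta_k$, $d_k=\hat\theta_k-\hat\theta_{k-1}$ and $\eta_k=\varphi_kv_{k+1}/(\delta+\|\varphi_k\|^2)$. As in Jin, Zheng and Guo (2026), the stacked vector $Z_k=(\tilde\theta_k,d_k)$ satisfies
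$$
Z_{k+1}=T_kZ_k+\begin{pmatrix}\Delta_{k+1}-\mu\eta_k\\ \mu\eta_k\end{pmatrix},\qquad
T_k=\begin{pmatrix}I-\mu H_k&-\beta I\\ \mu H_k&\beta I\end{pmatrix}. \tag{4}
$$
We study the homogeneous equation
$$
Z_{k+1}=T_kZ_k \tag{5}
$$
and its transition matrix $\Phi(k,i)=T_{k-1}\cdots T_i$. Throughout, we use the abbreviations
$$
\varepsilon=1-\beta,\quad \gamma=\frac{\mu}{\varepsilon},\quad s=\gamma h,\quad
\mu_*=\frac{2\varepsilon^2}{1+\beta},\quad t=\frac{\mu}{\mu_*},\quad \kappa=1-t .
$$
Thus $\gamma$ is the effective step-size and $\kappa$ is the relative margin to $\mu_*$. Note that $t\varepsilon\le\gamma\le2t\varepsilon$.

**Definition 1.** Fix $\mu,\beta,\alpha,h$ and a real $p\ge1$. The *optimal exponent* $r_p^*$ is the supremum of all $r\in\mathbb R$ with the following property. For every regressor sequence satisfying Assumption 1, in any dimension, there is an $M<\infty$ such that
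$$
\|\Phi(k,i)\|_p\le Me^{-r(k-i)}\qquad\text{for all }k\ge i\ge0 .
$$
The *critical step-size* is $\mu_c=\sup\{\bar\mu: r_p^*>0\text{ for all }\mu\in(0,\bar\mu)\}$.

These are the best dimension-free exponent and step-size bound that any stability theorem based on Assumption 1 can provide.

## 4 Main Results

We begin with a bound whose constants are explicit.

**Theorem 1.** Let Assumption 1 hold, and let $0\le\beta<1$ and $0<\mu<\mu_*$. Then, for every real $p\ge1$ and all $k\ge i\ge0$,
$$
\|\Phi(k,i)\|_p\le\frac{20m}{1-\beta}\,e^{-r(k-i)},\qquad
r=\frac{\gamma\rho\,\kappa}{1+9t+8s+s^2+\kappa ps}. \tag{6}
$$

**Remark 2.** The stability theorem of Jin, Zheng and Guo (2026) gives the exponent $-\log(1-\alpha\mu/8)/(ph)$. Its hypotheses include $\beta\le C_\beta\mu$ and $\mu\le\alpha/(6C_K)$, where $C_K\ge2(e-2)h^2(1+C_\beta^2)$. These imply $\mu h\le1/8$ and $\beta\le1/16$, hence $s\le2/15$ and $t<0.08$. On that range their exponent is at most $0.13\,\mu\rho/p$, while (6) gives at least $0.3\,\mu\rho/p$. For fixed $C_\beta$, the ratio of the two exponents tends to $8p$ as $\mu\to0$.

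Our main result identifies the optimal exponent. Define
$$
R_p=\min\left\{\frac{\gamma\alpha}{h},\ \ \frac{\alpha}{ph^2},\ \ \frac{\kappa_+\alpha}{\gamma h^3}+\frac{\beta\alpha^2}{\gamma^3h^6}\right\}. \tag{7}
$$

**Theorem 2.** Let $0\le\beta<1$, $0<\mu\le\mu_*$ and $p\ge1$.

(i) Under Assumption 1,
$$
\|\Phi(k,i)\|_p\le\frac{Cm}{1-\beta}\,e^{-cR_p(k-i)}\qquad\text{for all }k\ge i\ge0 .
$$

(ii) If $h\ge2$ and $\alpha<h/2$, then $r_p^*\asymp R_p$.

(iii) If $\alpha<h/2$, then, as $\mu\to0$ with $\beta,\alpha,h,p$ fixed,
$$
r_p^*=\frac{\alpha\mu}{(1-\beta)h}\,\big(1+O(\mu)\big).
$$

**Remark 3.** Each entry of (7) corresponds to one type of data. The first comes from independent isotropic regressors. The second comes from rare long periods without excitation, which dominate high moments. The third comes from slowly rotating regressors.

The first summand of the third entry is a discrete counterpart of the large-gain slowdown studied by Chitour, Mason and Prandi (2020). The second summand is due to momentum. Because of it, MLMS with $\beta>0$ is still exponentially stable at $\mu=\mu_*$, with an exponent that is quadratic in $\alpha$ as $\alpha\to0$.

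**Remark 4.** Under the conditions of (ii),
$$
\sup_{\mu\le\mu_*}r_p^*\asymp\frac{\alpha}{h}\min\Big\{1-\beta,\ \frac1{ph}\Big\}.
$$
The upper bound follows from $\gamma\le2\varepsilon$, and the choice $\gamma=\min\{\varepsilon/2,1/(ph)\}$ attains it. So on this range momentum does not improve the order of the best worst-case exponent. It costs only a constant factor as long as $1-\beta\gtrsim1/(ph)$.

We next consider step-sizes beyond $\mu_*$. Define
$$
\Omega_p=\min\left\{\sqrt{\frac{\beta\alpha}{h}},\ \ \sqrt{\frac{\beta\alpha}{p(1-\beta)h^2}},\ \ \frac{\beta\alpha}{(1-\beta)^2h^3}\right\}. \tag{8}
$$

**Theorem 3.** Let $0\le\beta<1$, $0<\alpha<h$ and $p\ge1$. Then $\mu_c\ge\mu_*(1+c\,\Omega_p)$. If $h\ge2$ and $\alpha\le h/4$, then
$$
\frac{\mu_c}{\mu_*}-1\asymp\Omega_p .
$$

The gap closes as $p\to\infty$. For stability of all moments there is an exact criterion, valid in each fixed dimension and at each fixed excitation level.

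**Corollary 1.** Fix $m\ge2$, $h\ge1$, $0<\alpha<h/m$ and $0<\beta<1$. Equation (5) is $L_p$-exponentially stable for every $p\ge1$ and every regressor sequence in $\mathbb R^m$ satisfying (2) if and only if $\mu\le2(1-\beta)^2/(1+\beta)$.

We now apply Theorem 2 to the two disturbance classes considered by Jin, Zheng and Guo (2026). In both subsections, Assumption 1 holds, $0<\mu\le\mu_*$ and $(\mu,\beta)\ne(2,0)$. We write $R=R_{2p}$, which is then positive.

### 4.1 The Case of Bounded Noises and Parameter Variations

**Assumption 2.** The quantities $\|\tilde\theta_0\|_{2p}$, $\sigma=\sup_k\|v_k\|_{2p}$ and $\nu=\sup_k\|\Delta_k\|_{2p}$ are finite.

**Theorem 4.** Under Assumption 2, for all $k\ge1$,
$$
\|\tilde\theta_k\|_p\le Cm\left[e^{-cRk}\|\tilde\theta_0\|_{2p}+\frac{\gamma}{R}\Big(\frac{\nu}{\gamma}+\frac{\sigma}{\sqrt\delta}\Big)\right].
$$

### 4.2 The Case of Zero Mean Random Noises and Parameter Variations

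**Assumption 3.** We have $\|\tilde\theta_0\|_{2p}<\infty$. There are numbers $c_\Delta,c_v$ such that, for all $k\ge0$ and $n\ge1$,
$$
\Big\|\sum_{i=k}^{k+n-1}\Delta_{i+1}\Big\|_{2p}\le c_\Delta\sqrt n,\qquad
\Big\|\sum_{i=k}^{k+n-1}\eta_i\Big\|_{2p}\le c_v\sqrt n .
$$

**Theorem 5.** Under Assumption 3, for all $k\ge1$,
$$
\|\tilde\theta_k\|_p\le Cm\left[e^{-cRk}\|\tilde\theta_0\|_{2p}+\Big(\frac{\gamma}{R}\Big)^{3/2}\Big(\frac{c_\Delta}{\sqrt\gamma}+c_v\sqrt\gamma\Big)\right].
$$

If $\mu\le\mu_*/2$ and $p\gamma h\le1$, then $\gamma/R\le2h/\alpha$. The usual trade-off between noise and drift therefore holds with $\mu/(1-\beta)$ in place of $\mu$, and with constants that are uniform in $\beta$.

## 5 Examples

The experiments of Jin, Zheng and Guo (2026) use the following tunings.

| $\mu$ | $\beta$ | $\mu_*$ |
|---|---|---|
| 0.10 | 0.099 | 1.477 |
| 0.25 | 0.15 | 1.257 |
| 0.35 | 0.30 | 0.754 |

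Each has $\beta>1/16$, so none satisfies the hypotheses of their stability theorem. All three lie in the range of Theorem 1, whatever the values of $\alpha,h,p$.

For an unstable example, take $\beta=0.9$, so that $\mu_*\approx0.0105$, and let $\mu=0.012$. With $\omega=\pi/100$, formula (C.3) below gives $F(1,\omega)\approx1.047>1$. By continuity and Lemma 7, there is a planar regressor of constant length, rotating by $\omega$ per step, for which (5) diverges exponentially. It satisfies (2) with $h=100$ and $\alpha=47$, close to the upper limit $h/2$.

## 6 Conclusion

We have determined the worst-case $L_p$ decay exponent of MLMS under conditional excitation for $\mu\le\mu_*$, and the excess of the critical step-size over $\mu_*$. Both results hold up to absolute constants and for arbitrary momentum. The converse parts of Theorems 2(ii) and 3 assume $h\ge2$ and use planar regressors. They prove optimality for $m=2$ and among dimension-free bounds. The exact constants and the finer dependence on a fixed dimension $m\ge3$ remain open.

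## Appendix A. Proof of Theorem 1

Let $Z_k=(x_k,d_k)$ solve (5) from a deterministic value at time $i$. Put
$$
a=\frac{\sqrt\beta\,\gamma}{\varepsilon}=\frac{2t\sqrt\beta}{1+\beta},\qquad b=\sqrt\beta\,a=\frac{2t\beta}{1+\beta},
$$
so that $a^2\varepsilon=\gamma b$ and $\gamma+2b=2t$. Define
$$
u_k=H_kx_k,\quad f_k=d_k/\gamma,\quad z_k=x_k-bf_k,\quad w_k=af_k,\quad Y_k=(z_k,w_k),\quad V_k=\|Y_k\|^2 .
$$
Equation (5) gives
$$
f_{k+1}=\beta f_k+\varepsilon u_k,\qquad z_{k+1}=z_k-\gamma u_k. \tag{A.1}
$$
The variable $z_k$ is standard for the heavy-ball method (Ghadimi, Feyzmahdavian and Johansson, 2015). The function $V_k$ is the Lyapunov function used by Cui and Annaswamy (2022), with the second component reweighted by $\beta$.

Since $x_k=z_k+\sqrt\beta w_k$ and $d_k=x_{k-1}-x_k$ for $k>i$, we have
$$
\|x_k\|\le\sqrt2\|Y_k\|,\qquad \|Y_i\|\le\frac{\sqrt3}{\varepsilon}\|Z_i\|,\qquad
\|Z_k\|\le\sqrt2\,\big(2\|Y_k\|+\|Y_{k-1}\|\big)\quad(k>i). \tag{A.2}
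$$

Let $q_k=x_k^\top H_kx_k$. As $0\le H_k\le I$, we have $q_k\ge\|u_k\|^2$. Set
$$
g_k=(q_k-\|u_k\|^2)+\|u_k-f_k\|^2=\|H_k^{1/2}(x_k-f_k)\|^2+f_k^\top(I-H_k)f_k. \tag{A.3}
$$
Both expressions equal $q_k-2f_k^\top u_k+\|f_k\|^2$.

**Lemma 1.** For every $\mu>0$,
$$
V_k-V_{k+1}=2\gamma\big[q_k-t\|u_k\|^2+t\beta\|u_k-f_k\|^2\big]\ge2\gamma(\kappa q_k+t\beta g_k).
$$

*Proof.* We omit the index $k$ on the right-hand sides. By (A.1),
$$
\|z_{k+1}\|^2-\|z_k\|^2=-2\gamma q+2\gamma b\,u^\top f+\gamma^2\|u\|^2,
$$
$$
\|w_{k+1}\|^2-\|w_k\|^2=\gamma b\,\big(\|u\|^2-\|f\|^2-\beta\|u-f\|^2\big).
$$
Add these and substitute $2u^\top f=\|u\|^2+\|f\|^2-\|u-f\|^2$. The relations $\gamma+2b=2t$ and $(1+\beta)b=2t\beta$ give the identity. The inequality follows from $q-t\|u\|^2=\kappa q+t(q-\|u\|^2)$ and (A.3). ∎

A *block* is a set $\{n,\dots,n+h-1\}$ with $n=jh+1\ge i$. For a given block, let $Q=\sum q_k$ and $G=\sum g_k$, summed over the block. Let $\hat z=z_n/\|z_n\|$, or a fixed unit vector if $z_n=0$. Put
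$$
S=\frac1h\sum_{k=n}^{n+h-1}\hat z^\top H_k\hat z\in[0,1].
$$

**Lemma 2.** On every block,
$$
\sqrt{hS}\,\|z_n\|\le(|1-b|+s)\sqrt Q+b\sqrt G,\qquad h\|f_n\|^2\le(2+3\varepsilon h)(Q+G).
$$

*Proof.* Write $z_k=(1-b)x_k+b(x_k-f_k)$. By (A.3),
$$
\|H_k^{1/2}z_k\|\le|1-b|\sqrt{q_k}+b\sqrt{g_k}.
$$
By (A.1), $\|z_k-z_n\|\le\gamma\sqrt{hQ}$ within the block. Minkowski's inequality over the block gives the first bound.

Next, $\|f_k\|\le\|u_k\|+\|u_k-f_k\|\le\sqrt{q_k}+\sqrt{g_k}$. Since $f_{k+1}=f_k+\varepsilon(u_k-f_k)$,
$$
\|f_k\|^2-\|f_{k+1}\|^2\le2\varepsilon\|f_k\|\sqrt{g_k}\le3\varepsilon(q_k+g_k).
$$
Hence $\|f_n\|^2\le2(q_k+g_k)+3\varepsilon(Q+G)$ for every $k$ in the block. Summing over $k$ gives the second bound. ∎

**Lemma 3.** Under Assumption 1, for every $\mathcal F_{n-1}$-measurable $y\ge0$,
$$
\mathbb E[e^{-yS}\mid\mathcal F_{n-1}]\le\exp\Big(-\frac{\rho y}{1+y}\Big).
$$

*Proof.* The state $Y_n$ is $\mathcal F_{n-1}$-measurable, so (2) gives $\mathbb E[S\mid\mathcal F_{n-1}]\ge\rho$. By convexity, $e^{-yS}\le1-S(1-e^{-y})$. Finally, $1-e^{-y}\ge y/(1+y)$. ∎

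*Proof of Theorem 1.* Here $0<t<1$ and $0\le b\le t\sqrt\beta$. Put $D=\kappa Q+t\beta G$. Lemma 2 and the Cauchy–Schwarz inequality give
$$
hS\|z_n\|^2\le\Big(\frac{(1+s)^2}{\kappa}+t\Big)D .
$$
We also have $a^2\le4t^2\beta$, $b\le2t\beta$ and $t\beta(Q+G)\le D/\kappa$. Therefore
$$
h\|w_n\|^2\le(2a^2+3sb)(Q+G)\le(8t+6s)D/\kappa .
$$
As $S\le1$, we obtain $hSV_n\le KD/\kappa$ with $K=1+9t+8s+s^2$. Lemma 1 then yields
$$
V_{n+h}\le V_n-2\gamma D\le V_n\exp(-2s\kappa S/K).
$$
Lemma 3 with $y=ps\kappa/K$ gives
$$
\mathbb E[V_{n+h}^{p/2}\mid\mathcal F_{n-1}]\le e^{-phr}V_n^{p/2}.
$$

Fewer than $2h$ of the steps $i,\dots,k-1$ lie outside complete blocks, and $V$ does not increase on those steps. Also $rh\le s/K\le1/10$. Thus
$$
\|Y_k\|_p\le e^{1/5}e^{-r(k-i)}\|Y_i\|. \tag{A.4}
$$
By (A.2), $\|Z_k\|_p\le10\varepsilon^{-1}e^{-r(k-i)}\|Z_i\|$. Summing this bound over the $2m$ columns of $\Phi(k,i)$ proves (6). ∎

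## Appendix B. Stability at and beyond $\mu_*$

The exponent in (6) vanishes at $\kappa=0$. To go further we add a cross term to $V$. It creates a margin of order $\ell$ at the price of a growth rate of order $\gamma\ell^2/\beta$, and we then choose $\ell$ to balance the two.

**Lemma 4.** Let Assumption 1 hold, let $\beta>0$, and put
$$
X=\min\Big\{\rho,\frac{\rho}{ps}\Big\},\qquad \Omega=\min\Big\{\sqrt{\beta X},\frac{\beta\rho}{s^2}\Big\}.
$$
There is an absolute constant $c_0\in(0,1/8]$ such that, if $1/2\le t\le1+c_0\Omega$, then
$$
\|Y_k\|_p\le Ce^{-cR_p(k-i)}\|Y_i\|. \tag{B.1}
$$

*Proof.* Let $\tau\in(0,1/4]$, to be fixed in Step 3. Until then, all implied constants are independent of $\tau$. Put $c_0=\tau/2$, $\ell=\tau\Omega$ and $\bar\kappa=\kappa+\ell$. Then $\ell\le\sqrt\beta/4$ and $-\ell/2\le\kappa\le1/2$. Hence
$$
|\kappa|\le\bar\kappa\le1,\qquad \bar\kappa\ge\tfrac\tau2(\kappa_++\Omega). \tag{B.2}
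$$
Let
$$
N=R_p/\gamma=\min\{X,\ \kappa_+\rho/s^2+\beta\rho^2/s^4\}.
$$
Since $\Omega^2/\beta=\min\{X,\beta\rho^2/s^4\}$ and $\Omega/\beta\le\rho/s^2$,
$$
\frac{\Omega^2}{\beta}\le N\le\frac{\kappa_+\rho}{s^2}+\frac{\Omega^2}{\beta}\le\frac{2\bar\kappa\rho}{\tau s^2}. \tag{B.3}
$$

*Step 1: the modified function.* Let $W_k=V_k+2\ell z_k^\top f_k$. Since $a\ge\sqrt\beta/2\ge2\ell$, we have $V_k/2\le W_k\le3V_k/2$. By (A.1),
$$
z_k^\top f_k-z_{k+1}^\top f_{k+1}=\gamma\|u_k\|^2-\gamma J_k^\top(u_k-f_k),\qquad J_k=\beta u_k+\frac\varepsilon\gamma z_k .
$$
As $\varepsilon/\gamma\le2$, (A.2) gives $\|J_k\|^2\le12V_k\le24W_k$. Lemma 1 shows that
$$
\frac{W_k-W_{k+1}}{2\gamma}=\bar\kappa q_k+(t-\ell)(q_k-\|u_k\|^2)+t\beta\|u_k-f_k\|^2-\ell J_k^\top(u_k-f_k).
$$
We have $t-\ell\ge1/4$ and
$$
\ell|J_k^\top(u_k-f_k)|\le\frac\beta4\|u_k-f_k\|^2+\frac{\ell^2}{\beta}\|J_k\|^2 .
$$
Moreover, $\gamma\ell^2/\beta\le\tau^2R_p$ by (B.3). It follows that
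$$
W_{k+1}\le(1+48\tau^2R_p)W_k-\frac\gamma2(\bar\kappa q_k+\beta g_k). \tag{B.4}
$$

*Step 2: dissipation over a block.* Let $D=\bar\kappa Q+\beta G$. We claim that
$$
\gamma D\gtrsim\tau hR_p\Big(\frac S\rho\|z_n\|^2+\|w_n\|^2\Big). \tag{B.5}
$$
We have $\varepsilon\le2s$, $a^2\lesssim\beta$, $b\lesssim\beta$ and
$$
|1-b|=\frac{|\varepsilon+2\beta\kappa|}{1+\beta}\le2s+\bar\kappa .
$$
Lemma 2 therefore gives
$$
hS\|z_n\|^2\lesssim\Big(1+\frac{s^2}{\bar\kappa}\Big)D,\qquad h\|w_n\|^2\lesssim\frac{1+s}{\bar\kappa}D .
$$
Since $R_p=\gamma N$, the claim reduces to
$$
\tau N\Big(1+\frac{s^2}{\bar\kappa}\Big)\lesssim\rho\qquad\text{and}\qquad \tau N(1+s)\lesssim\bar\kappa .
$$
The first inequality follows from $N\le\rho$ and (B.3). The second follows from (B.3) if $s\ge1/4$. If $s<1/4$, then $\beta\ge1-2s>1/2$. In that case $\Omega\ge X/2\ge N/2$, and (B.2) applies. This proves (B.5).

*Step 3: moments.* Put $\Gamma=48\tau^2hR_p$. As $phR_p\le\rho<1$, we have $\Gamma\le3$. Let $\vartheta=\|z_n\|^2/V_n$, with $\vartheta=0$ if $V_n=0$. This variable is $\mathcal F_{n-1}$-measurable. By (B.4) and (B.5), there is an absolute $c_1\in(0,1]$, independent of $\tau$, such that
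$$
W_{n+h}\le e^\Gamma W_n-\frac\gamma2D\le e^\Gamma W_n\Big[1-c_1\tau hR_p\Big(\frac{\vartheta S}{\rho}+1-\vartheta\Big)\Big].
$$
With $y=c_1\tau phR_p/(2\rho)\le1$, this gives
$$
W_{n+h}^{p/2}\le W_n^{p/2}\exp\big(p\Gamma/2-y\vartheta S-y\rho(1-\vartheta)\big).
$$
By Lemma 3, the conditional expectation of the exponential is at most
$$
\exp(p\Gamma/2-\rho y/2)=\exp\big(phR_p(24\tau^2-c_1\tau/4)\big).
$$
Choose $\tau=c_1/192$. The last expression becomes $\exp(-24\tau^2phR_p)$. By (B.4), the steps outside complete blocks multiply $W$ by at most $e^{2\Gamma}\le e^6$ in total. Since $hR_p\le1$, (B.1) follows. ∎

*Proof of Theorem 2(i).* By (A.2) and summation over columns, it suffices to prove (B.1) for all $0<t\le1$. There are four cases.

- If $t\le1/2$, the exponent in (A.4) satisfies $r\gtrsim\gamma\rho\min\{1,(ps)^{-1},s^{-2}\}\gtrsim R_p$.
- If $t>1/2$ and $\beta>0$, Lemma 4 applies.
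- If $1/2<t<1$ and $\beta=0$, then $s\ge\gamma>1$. So (A.4) holds with $r\gtrsim\gamma\rho\min\{\kappa s^{-2},(ps)^{-1}\}\ge R_p$.
- If $t=1$ and $\beta=0$, then $R_p=0$, and $V_k$ is nonincreasing by Lemma 1. ∎

*Proof of the lower bound in Theorem 3.* Theorem 1 gives $\mu_c\ge\mu_*$, which settles the case $\beta=0$. If $\beta>0$ and $1\le t\le2$, then $s\le4\varepsilon h$, and so $\Omega\ge\Omega_p/16$. Lemma 4 gives $r_p^*>0$ for $1\le t\le1+c_0\Omega_p/16$. ∎

## Appendix C. The converse bounds

Call a matrix *realizable* if it is positive semidefinite, has rank at most one, and has trace less than one. Every such matrix equals $\varphi\varphi^\top/(\delta+\|\varphi\|^2)$ for some $\varphi$. We may therefore specify $H_k$ directly. All examples use their natural filtration.

### C.1 Three constructions

**Lemma 5** (averaging). Let $\bar H_k\ge\rho I$ be deterministic, with $\operatorname{tr}\bar H_k<1$. Suppose that (5), with $\bar H_k$ in place of $H_k$, has a real or complex solution with $\|x_k\|=\lambda^k$, where $\lambda>0$. Then $r_p^*\le-\log\lambda$.

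*Proof.* By the spectral theorem, $\bar H_k$ is the mean of a random rank-one positive semidefinite matrix with the same trace. Choose these matrices independently. Then (2) holds, and $\mathbb E\Phi(k,0)$ is the transition matrix for $\{\bar H_k\}$. Now use $\|\Phi(k,0)\|_p\ge\|\mathbb E\Phi(k,0)\|$. ∎

**Lemma 6** (rare excitation). Let $m\rho<c'<1$. Let $P_k$ be deterministic realizable $m\times m$ matrices for which (5) has a solution with $\|x_k\|=\lambda^k$. Then some regressor sequence in $\mathbb R^m$ satisfies (2) and admits no $L_p$ decay exponent larger than
$$
-\log\lambda-\frac{\log(1-m\rho/c')}{ph}.
$$

*Proof.* Treat the blocks independently. For each coordinate vector $e_l$, use $H_k=c'e_le_l^\top$ throughout the block with probability $\rho/c'$. With the remaining probability, use $H_k=P_k$ throughout the block. Then (2) holds. The given solution is followed through the first $j$ blocks with probability at least $(1-m\rho/c')^j$. Restricting the $p$th moment to this event proves the claim. ∎

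For the third construction, identify $\mathbb R^2$ with $\mathbb C$. Rotating heavy-ball trajectories were used in deterministic optimization by Goujaud, Taylor and Dieuleveut (2023), and decaying spirals by Hernanz (2026). Here we realize spirals by rank-one regressors and measure their excitation.

For $\lambda>\beta$ and $0<\omega\le\pi$, put
$$
\zeta=\lambda e^{\mathrm i\omega},\qquad \chi=4\sin^2\frac\omega2,\qquad \psi=\frac{(1-\zeta)(1-\beta/\zeta)}{\mu},\qquad F(\lambda,\omega)=\operatorname{Re}\frac1\psi .
$$
The sequence $x_k=\zeta^k$, $d_k=x_{k-1}-x_k$ solves (5) exactly when
$$
H_kx_k=\psi x_k\quad\text{for all }k. \tag{C.1}
$$
From $1/\psi=\gamma\big[(1-\zeta)^{-1}+\beta(\zeta-\beta)^{-1}\big]$ we obtain
$$
F(\lambda,\omega)=\frac\gamma2\left[\frac{1-\lambda^2}{(1-\lambda)^2+\lambda\chi}+\frac{\lambda^2-\beta^2}{(\lambda-\beta)^2+\beta\lambda\chi}\right]. \tag{C.2}
$$
In particular,
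$$
F(1,\omega)=\frac{t}{1+\beta\chi/\varepsilon^2}. \tag{C.3}
$$

**Lemma 7** (spirals). Let $\psi'\in\mathbb C$ satisfy $\operatorname{Re}(1/\psi')>1$. Let $\Pi_k$ be the orthogonal projection onto the line $\mathbb R\psi'\zeta^k$. Then $P_k(\psi')=\Pi_k/\operatorname{Re}(1/\psi')$ is realizable and maps $\zeta^k$ to $\psi'\zeta^k$. In particular, if $F(\lambda,\omega)>1$, then (5) with $H_k=P_k(\psi)$ has a solution with $\|x_k\|=\lambda^k$.

*Proof.* We have $\Pi_k\zeta^k=(\operatorname{Re}\psi'/|\psi'|^2)\,\psi'\zeta^k$, and $\operatorname{Re}\psi'/|\psi'|^2=\operatorname{Re}(1/\psi')$. The last assertion follows from (C.1). ∎

**Lemma 8.** Let $h\ge2$ and $\rho<1/2$. There is an angle $\omega_0$, depending only on $\alpha$ and $h$, such that $\chi_0=4\sin^2(\omega_0/2)$ satisfies
$$
4\rho/h^2\le\chi_0\le\min\{196\rho/h^2,\ 2\}. \tag{C.4}
$$
Moreover, there is an $F_0>1$, depending only on $\alpha$ and $h$, such that $H_k=P_k(\psi)$ satisfies (2) whenever $\omega=\omega_0$ and $1<F(\lambda,\omega_0)\le F_0$.

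*Proof.* Let $\Sigma$ be the sum of $h$ consecutive projections $\Pi_k$. Its eigenvalues depend only on $h$ and $\omega$. It suffices to arrange $\lambda_{\min}(\Sigma)>\alpha$ and to set $F_0=\lambda_{\min}(\Sigma)/\alpha$.

If $7\sqrt\rho>\pi/2$, take $\omega_0=\pi/h$. Then $\Sigma=(h/2)I>\alpha I$.

Otherwise take $\omega_0=7\sqrt\rho/h$, so that $h\omega_0\le\pi/2$. The Cauchy–Binet formula gives
$$
\lambda_{\min}(\Sigma)\ge\frac{\det\Sigma}{h}=\frac1h\sum_{1\le j<l\le h}\sin^2((l-j)\omega_0)
\ge\frac{4\omega_0^2}{\pi^2}\cdot\frac{h(h^2-1)}{12}\ge\frac{49}{4\pi^2}\alpha>\alpha .
$$
In both cases $\pi\sqrt\rho/h\le\omega_0\le\min\{14\sqrt\rho/h,\pi/2\}$, which implies (C.4). ∎

### C.2 Proof of Theorem 2(ii) and (iii)

Part (i) gives $r_p^*\gtrsim R_p$. We bound $r_p^*$ by a multiple of each entry of (7).

*The second entry.* Use the construction of Lemma 6 with $m=2$ and $P_k=0$. The solution $x_k\equiv e_1$, $d_k\equiv0$ survives each block with probability $1-\rho/c'$. Letting $c'\uparrow1$ gives
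$$
r_p^*\le-\frac{\log(1-\rho)}{ph}\le\frac{2\rho}{ph}. \tag{C.5}
$$

*The first entry.* We show that
$$
r_p^*\le4\gamma\rho. \tag{C.6}
$$
For $\gamma\ge1/4$ this follows from (C.5) and $h\ge2$. For $\gamma<1/4$, apply Lemma 5 with $\bar H_k=\rho I$ in the plane. The characteristic polynomial is $\zeta^2-(1+\beta-\mu\rho)\zeta+\beta$. A number $\zeta=1-y\neq0$ is a root exactly when
$$
\frac{y(\varepsilon-y)}{1-y}=\varepsilon\gamma\rho. \tag{C.7}
$$
If $4\gamma\rho\le\varepsilon$, the intermediate value theorem gives a solution $y\in(0,2\gamma\rho]$. Then $r_p^*\le-\log(1-y)\le4\gamma\rho$. Otherwise $\varepsilon<4\gamma\rho<1/2$. Some root has modulus at least $\sqrt\beta$, so $r_p^*\le-\frac12\log(1-\varepsilon)\le\varepsilon<4\gamma\rho$.

For every $h\ge1$ and all sufficiently small $\mu$, the solution of (C.7) just found satisfies $y=\gamma\rho(1+O(\mu))$. Hence $r_p^*\le\gamma\rho(1+O(\mu))$. Together with (6), this proves (iii).

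*The third entry.* Denote it by $R'$. By (C.4),
$$
y_0:=\frac{2\chi_0}{\gamma}\Big(\kappa+\frac{16\beta\chi_0}{\gamma^2}\Big)\lesssim R' .
$$
It suffices to prove $r_p^*\lesssim y_0$. If $y_0\ge\varepsilon/2$, this follows from (C.6) and $\gamma\le2\varepsilon$. If $y_0\ge\sqrt{\chi_0}$, it follows from (C.4) and (C.5).

In the remaining case, take $y_0<y<\min\{\varepsilon/2,\sqrt{\chi_0}\}$ and evaluate (C.2) at $\lambda=1-y$, $\omega=\omega_0$. The first fraction is at least $y/\chi_0$. The second is at least $\frac{1+\beta}{\varepsilon}(1+4\beta\chi_0/\varepsilon^2)^{-1}$. Since $t\le1$ and $1/\varepsilon\le2/\gamma$,
$$
F(1-y,\omega_0)\ge\frac{\gamma y}{2\chi_0}+1-\kappa-\frac{16\beta\chi_0}{\gamma^2}>1 .
$$
On the other hand, $F(1,\omega_0)\le1$ by (C.3). By continuity, some $\lambda\in[1-y,1)$ has $1<F(\lambda,\omega_0)\le F_0$. Lemmas 7 and 8 give $r_p^*\le-\log(1-y)\le2y$. Let $y\downarrow y_0$. ∎

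### C.3 Proof of the upper bound in Theorem 3

Put $\ell_c=\mu_c/\mu_*-1$. We bound it by a multiple of each entry of (8).

*The third entry.* Let $t$ be slightly larger than $1+\beta\chi_0/\varepsilon^2$. Then $1<F(1,\omega_0)<F_0$, and the same inequalities hold for $F(\lambda,\omega_0)$ with some $\lambda>1$. Lemmas 7 and 8 give $r_p^*<0$. Hence
$$
\ell_c\le\frac{\beta\chi_0}{\varepsilon^2}\le\frac{196\beta\rho}{\varepsilon^2h^2}. \tag{C.8}
$$
This completes the proof for $\beta=0$.

For $\beta>0$, fix $0<\ell<\ell_c$ and set $t=1+\ell$, so that $r_p^*>0$. By (C.4) and (C.8), the number $\chi=\varepsilon^2\ell/(2\beta)$ lies in $(0,1]$. Choose $\omega$ with $4\sin^2(\omega/2)=\chi$.

*The first entry.* At $\lambda=1$ we have $|\psi|^2=\chi(1+\ell/2)/\gamma^2$ and $F=t/(1+\ell/2)$. Therefore
$$
\operatorname{Re}\psi-|\psi|^2=|\psi|^2(F-1)=\frac{\chi\ell}{2\gamma^2}=\frac{(1+\beta)^2\ell^2}{16\beta t^2}.
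$$
Suppose this number exceeds $\rho(1-\rho)$. Then $\psi'=(\psi-\rho)/(1-2\rho)$ satisfies
$$
(1-2\rho)^2\big(\operatorname{Re}\psi'-|\psi'|^2\big)=\operatorname{Re}\psi-|\psi|^2-\rho(1-\rho)>0 ,
$$
so Lemma 7 applies to $\psi'$. The matrices $\bar H_k=\rho I+(1-2\rho)P_k(\psi')$ have trace less than one and satisfy (C.1). Lemma 5 gives $r_p^*\le0$, a contradiction. Thus
$$
\frac{\ell}{1+\ell}\le\frac{4\sqrt{\beta\rho(1-\rho)}}{1+\beta}\le\frac{\sqrt3}{2},
$$
where we used $\rho\le1/4$. It follows that $\ell<7$ and $\ell\le32\sqrt{\beta\rho}$. The first inequality in this display agrees with the circle-criterion bound of Ugrinovskii, Petersen and Shames (2022) for the sector $[\rho,1-\rho]$.

*The second entry.* Let $\lambda=1+y$ with $y>0$. The first fraction in (C.2) is at least $-2y/\chi$. For the second, use
$$
\frac{\lambda}{(\lambda-\beta)^2}\le\frac1{\varepsilon^2},\qquad
\frac{\lambda+\beta}{\lambda-\beta}\ge\frac{1+\beta}{\varepsilon}-\frac{2\beta y}{\varepsilon^2}.
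$$
This gives
$$
F(1+y,\omega)\ge\frac{t}{1+\ell/2}-\frac{\gamma\beta y}{\varepsilon^2}-\frac{\gamma y}{\chi}
=1+\frac{\ell}{2+\ell}-\Big(1+\frac\ell2\Big)\frac{\gamma y}{\chi}.
$$
As $\ell<7$, the right side exceeds $1$ for $y=\chi\ell/(41\gamma)$. Apply Lemmas 7 and 6 with $m=2$, and let $c'\uparrow1$. Since $r_p^*>0$,
$$
1+y\le(1-2\rho)^{-1/(ph)}\le(1+4\rho)^{1/(ph)}\le1+\frac{4\rho}{ph}.
$$
Finally, $\gamma\le2t\varepsilon\le16\varepsilon$ gives $y\gtrsim\varepsilon\ell^2/\beta$. Hence $\ell^2\lesssim\beta\rho/(p\varepsilon h)$.

Letting $\ell\uparrow\ell_c$ in the last two bounds and using (C.8), we obtain $\ell_c\lesssim\Omega_p$. ∎

### C.4 Proof of Corollary 1

If $\mu\le\mu_*$ and $\beta>0$, then $R_p>0$ for all $p$, and Theorem 2(i) applies.

If $\mu>\mu_*$, then (C.3) gives $F(1,\omega)>1$ for small $\omega$. Hence $F(\lambda,\omega)>1$ for some $\lambda>1$. Embed the matrices of Lemma 7 in the first two coordinates of $\mathbb R^m$, and apply Lemma 6 with a fixed $c'\in(m\rho,1)$. The resulting bound on the exponent is negative for all large $p$. ∎

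## Appendix D. Proofs of Theorems 4 and 5

Define $Y_k$ from the solution of (4) as in Appendix A, with $x_k=\tilde\theta_k$. Then $Y_0=(\tilde\theta_0,0)$, $\|\tilde\theta_k\|\le\sqrt2\|Y_k\|$, and
$$
Y_{k+1}=B_kY_k+(\Delta_{k+1}-\gamma\eta_k,\ \sqrt\beta\gamma\eta_k), \tag{D.1}
$$
where
$$
B_k(z,w)=\big(z-\gamma H_k(z+\sqrt\beta w),\ \ \beta w+\sqrt\beta\gamma H_k(z+\sqrt\beta w)\big).
$$
Let $\Psi(k,i)=B_{k-1}\cdots B_i$. We proved (B.1) for all $t\le1$. Applying it to each column gives
$$
\|\Psi(k,i)\|_{2p}\le Cm\,e^{-cR(k-i)}. \tag{D.2}
$$
For $\beta=0$, the last $m$ columns vanish when $k>i$, so (D.2) holds in that case too. Note that $R\le\min\{1,\gamma\}$.

*Proof of Theorem 4.* Since $\|\eta_k\|\le|v_{k+1}|/(2\sqrt\delta)$, the input in (D.1) has $L_{2p}$-norm at most $\nu+\gamma\sigma/\sqrt\delta$. Iterate (D.1) and apply Hölder's inequality with (D.2). The result follows from $\sum_{n\ge0}e^{-cRn}\lesssim1/R$. ∎

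*Proof of Theorem 5.* We use summation by parts, as in the LMS analysis of Guo (1994), after removing the filtered noise from the momentum coordinate.

Let $\bar w_0=0$ and $\bar w_{k+1}=\beta\bar w_k+\sqrt\beta\gamma\eta_k$. Then
$$
\bar w_k=\sqrt\beta\,\gamma\sum_{n\ge1}\varepsilon\beta^{n-1}\sum_{j=(k-n)_+}^{k-1}\eta_j .
$$
Assumption 3, Jensen's inequality and $\gamma\le2\varepsilon$ give
$$
\|\bar w_k\|_{2p}\le\gamma c_v/\sqrt\varepsilon\le c_v\sqrt{2\gamma}.
$$
The vector $Y'_k=Y_k-(0,\bar w_k)$ satisfies
$$
Y'_{k+1}=B_kY'_k+\xi_k+\xi'_k,\qquad \xi_k=(\Delta_{k+1}-\gamma\eta_k,\ 0),\qquad \|\xi'_k\|\le\sqrt2\gamma\|\bar w_k\| .
$$
By (D.2) and Hölder's inequality, the inputs $\xi'_k$ contribute at most $Cm\,c_v\gamma^{3/2}/R$ to $\|Y'_k\|_p$.

For the inputs $\xi_k$, put $U_j=\sum_{l=j}^{k-1}\xi_l$. Then $\|U_j\|_{2p}\le(c_\Delta+\gamma c_v)\sqrt{k-j}$, and
$$
\sum_{j=0}^{k-1}\Psi(k,j+1)\xi_j=\Psi(k,1)U_0+\sum_{j=1}^{k-1}\Psi(k,j+1)(I-B_j)U_j .
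$$
The second component of $U_j$ is zero, so $\|(I-B_j)U_j\|\le\sqrt2\gamma\|U_j\|$. The $L_p$-norm of the sum is therefore at most
$$
Cm(c_\Delta+\gamma c_v)\big(R^{-1/2}+\gamma R^{-3/2}\big)\lesssim m\Big(\frac\gamma R\Big)^{3/2}\Big(\frac{c_\Delta}{\sqrt\gamma}+c_v\sqrt\gamma\Big).
$$
Since $R\le\gamma$, this bound also absorbs the contributions of $\xi'_k$ and $\bar w_k$. Adding the term $\Psi(k,0)Y_0$ completes the proof. ∎
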